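\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{remark}{Remark}

\title{Sharp Scaling Laws for Transformer Operator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers are widely used to learn operators between function spaces. For H\"older operators on input classes of finite intrinsic dimension, their error is known to decay at least as a power of the model size and of the data size, but the optimal powers have been left open. We determine them. Suppose the operator is $\gamma$-H\"older, the inputs are $\alpha$-smooth functions of $d_1$ variables from a class of dimension $d_{\cU}$, and the outputs are $\beta$-smooth functions of $d_2$ variables. Put $s_*=d_{\cU}/\gamma+d_2/\beta$ and assume $s_*>1/2$. For approximation, we prove that a two-block softmax Transformer reaches accuracy $\epsilon$ with $O(\epsilon^{-s_*}/\log(1/\epsilon)+\epsilon^{-d_1/(\alpha\gamma)})$ parameters. This is optimal up to a constant factor among Transformers of fixed depth with polynomially bounded weights. For generalization, we find the minimax risk under noisy observations, again up to a constant factor, as a joint function of the numbers of training functions, output queries and input grid points. It is attained by least squares over Transformers that obey a stability constraint. The construction combines a sketch of the input in constant dimension, a dictionary of local output shapes, and a family of tilted softmax partitions of unity.
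\end{abstract}

\section{Introduction}

Operator learning aims to recover a map between function spaces, such as the solution map of a differential equation, from examples. Alongside DeepONets \citep{lu2021} and Fourier neural operators \citep{li2021}, architectures built on attention \citep{vaswani2017,cao2021,hao2023} are now standard tools for this task. Scaling laws describe how their error falls as the model and the training set grow.

For general Lipschitz operators there is no power law, either in model size \citep{lanthaler2023} or in data size \citep{adcock2025}. Power laws return when the inputs have low-dimensional structure. \citet{liu2024} proved them for DeepONets when the inputs lie in a linear space of finite dimension, and \citet{liushen2026} obtained matching parameter bounds for operators with a fixed finite-dimensional representation. For functions of finitely many variables, rates for Transformers have been studied by \citet{shi2026}, \citet{lai2026}, \citet{he2026} and \citet{defeo2026}.

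The closest work is that of \citet{yan2026}, who gave the first scaling laws for Transformer operator networks. Their low-dimensionality condition is only a bound $O(r^{-d_{\cU}})$ on the $L^2$ covering numbers of the input class. The class may therefore span an infinite-dimensional space, and the input grid must be refined as the accuracy increases. With the notation of the abstract, set
\begin{equation}\label{eq:exponents}
a:=\frac{d_{\cU}}{\gamma},\qquad b:=\frac{d_2}{\beta},\qquad s_*:=a+b,\qquad s_x:=\frac{d_1}{\alpha\gamma},\qquad N_\epsilon:=\frac{\epsilon^{-s_*}}{\log(1/\epsilon)}.
\end{equation}
For $\beta\le1$, and under a compatibility condition between the grid and the sequence length, they obtain accuracy $\epsilon$ with $\epsilon^{-s_{\rm old}}$ parameters and squared error $n^{-2/(2+s_{\rm old})}$ from $n$ training functions, up to logarithms. Here
\[
s_{\rm old}=s_*+4s_x+2d_1/\alpha .
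\]
They remove the last two terms from the model size exponent for band-limited inputs, and they leave the optimal exponents open. This leads to the question we study:
\begin{center}
\emph{How many parameters, grid points and samples does a Transformer operator network need?}
\end{center}
We work with the network class and the parameter count of \citet{yan2026}, under weaker assumptions. Our contributions are the following; see also Table~\ref{tab:compare}.

\begin{itemize}
\item \textbf{Sharp model scaling.} Two blocks and $O(N_\epsilon+\epsilon^{-s_x})$ parameters suffice (Theorem~\ref{thm:approx}). No compatibility condition is needed, and $\beta>1$ is allowed. The same order is necessary at every fixed depth if the weights are polynomially bounded (Theorem~\ref{thm:approxlower}).
\item \textbf{Sharp data scaling.} Empirical risk minimization (ERM) has risk $O(n^{-2/(2+s_*)})$. With a stability constraint and $n_y$ queries per function, it has risk $O((nn_y)^{-2/(2+s_*)}+\tau_n)$ (Theorem~\ref{thm:gen}), where
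\begin{equation}\label{eq:tau}
\tau_n:=\begin{cases}n^{-1},&a<2,\\ n^{-1}\log n,&a=2,\\ n^{-2/a},&a>2.\end{cases}
\end{equation}
Under Gaussian noise no estimator has a better worst-case rate (Theorem~\ref{thm:genlower}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{yan2026}, up to logarithms & This paper, upper and lower bounds\\
\midrule
Parameters & $\epsilon^{-s_{\rm old}}$ & $\epsilon^{-s_*}/\log(1/\epsilon)+\epsilon^{-s_x}$\\
Grid points & $\epsilon^{-2s_x-d_1/\alpha}$ & $\epsilon^{-s_x}$\\
Squared error & $n^{-2/(2+s_{\rm old})}$ & $(nn_y)^{-2/(2+s_*)}+\tau_n$\\
\bottomrule
\end{tabular}
\caption{Scaling laws for Transformer operator networks.}
\label{tab:compare}
\end{table}

We keep the softmax partition of unity (POU) of \citet{shi2026} and \citet{yan2026}, and we borrow two further ideas. The first is random projection, which was used for network approximation by \citet{karnik2022}, among others, and for sets of finite box-counting dimension by \citet{hunt1999}. The second is to save a logarithm by reusing a small dictionary of local shapes \citep{daubechies2022}; the same saving for ReLU networks on cubes is obtained by \citet{shen2022} and \citet{nagler2026}. Neither idea fits the POU directly. A projection to constant dimension distorts distances, and a POU averages dictionary addresses, which destroys their meaning. We resolve both problems by arranging the anchors of the POU in groups and letting each token use a slightly different POU.

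{\bf Organization.} Section~\ref{sec:setup} describes the problem and the networks. Section~\ref{sec:main} states the results, and Section~\ref{sec:sketch} outlines the proofs. The appendices contain the complete proofs.

{\bf Notation.} We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $|\cdot|$, the norm of $L^2([0,1]^{d_1})$ is $\|\cdot\|_{L^2}$, and the norm of $L^2(\rho_y)$ is $\|\cdot\|_{\rho_y}$. Covers have their centers in the set being covered. The letters $c,C,\epsilon_0$ denote positive \emph{structural constants}, which may change between occurrences. They depend only on $d_1,d_2$ and the constants in Assumptions~\ref{as:op}--\ref{as:out}, and in statistical statements also on the noise level $\sigma$.

\section{Operator Learning Problem and Transformer Architecture}\label{sec:setup}

\subsection{Problem setup}

Let $\cU$ be a class of real functions on $\Omega_{\cU}=[0,1]^{d_1}$, and let $G$ map $\cU$ to real functions on $\Omega_{\cV}\subseteq[0,1]^{d_2}$.

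\begin{setting}[Data Generation]\label{set:data}
A grid $X=(\xb_1,\dots,\xb_{n_x})$ in $\Omega_{\cU}$ is fixed, and an input $u$ is seen only through $S_{n_x}(u)=(\xb_i,u(\xb_i))_{i\in[n_x]}$. The sample $\cS$ consists of the triples $(S_{n_x}(u_i),\yb_{i,j},v_{i,j})$ with $i\in[n]$, $j\in[n_y]$ and
\[
v_{i,j}=G(u_i)(\yb_{i,j})+\xi_{i,j}.
\]
The inputs $u_i\sim\rho_u$, the queries $\yb_{i,j}\sim\rho_y$ and the errors $\xi_{i,j}$ are mutually independent. The errors are centered and sub-Gaussian with variance proxy $\sigma^2$. The laws $\rho_u$ on $\cU$ and $\rho_y$ on $\Omega_{\cV}$ are arbitrary.
\end{setting}

A predictor $T$ is a real function of $(S_{n_x}(u),\yb)$, and we abbreviate $T(S_{n_x}(u),\cdot)$ to $T(u)$. Its population and empirical risks are
\[
\cL(T)=\EE_{u\sim\rho_u}\|T(u)-G(u)\|_{\rho_y}^2,\qquad
\widehat\cL_{\cS}(T)=\frac1{nn_y}\sum_{i,j}\bigl(T(u_i)(\yb_{i,j})-v_{i,j}\bigr)^2 .
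\]

\subsection{Transformer architecture}

We use the networks of \citet[Definition 1]{yan2026}. The token matrix $\mathbf X$ has $P\ge n_x+1$ columns. Column $i\le n_x$ is $(\xb_i,\mathbf 0,u(\xb_i))$, column $n_x+1$ is $(\mathbf 0,\yb,0)$, and the other columns vanish. The network computes
\[
\Zb_0=\Wb_E\mathbf X+\mathbf b_E\mathbf 1^\top+\mathbf P_{\rm pos}\in\RR^{D\times P},\qquad
\Zb_\ell=F_\ell(A_\ell(\Zb_{\ell-1})),\qquad
T_\Theta=\mathbf c^\top\operatorname{vec}(\Zb_L),
\]
where, with softmax acting on columns,
\begin{align*}
A_\ell(\Zb)&=\Wb_\ell^O\Bigl[\mathbf V_\ell^h\Zb\,\operatorname{softmax}\bigl((\mathbf K_\ell^h\Zb)^\top\mathbf Q_\ell^h\Zb\bigr)\Bigr]_{h\in[H^\ell]},\\
F_\ell(\Zb)&=\Wb_\ell^2\bigl(\Wb_\ell^1\Zb+\mathbf b_\ell^1\mathbf 1^\top\bigr)_++\mathbf b_\ell^2\mathbf 1^\top .
\end{align*}
The $H^\ell$ heads are stacked vertically. They have query and key dimension $d_k^\ell$ and value dimension $d_v^\ell$, and $F_\ell$ has $d_{\rm ff}^\ell$ hidden units. The size $N_{\rm total}$ counts every entry of every weight array, including zeros, the positional encoding and the readout. The number $M_{\max}$ bounds the absolute values of these entries.

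\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Operator]\label{as:op}
For some $L_G>0$ and $\gamma\in(0,1]$, all $u,u'\in\cU$ satisfy $\|G(u)-G(u')\|_{\rho_y}\le L_G\|u-u'\|_{L^2}^\gamma$.
\end{assumption}

\begin{assumption}[Inputs]\label{as:in}
For some $\alpha>0$ and $B_{\cU}>1$, every $u\in\cU$ has $\|u\|_{C^\alpha}\le B_{\cU}$. For some $C_1\ge1$ and $d_{\cU}>0$, and all $r\in(0,1]$, the class $\cU$ has an $r$-cover in $L^2$ with at most $C_1r^{-d_{\cU}}$ elements.
\end{assumption}

\begin{assumption}[Outputs]\label{as:out}
For some $\beta>0$ and $B_{\cV}>0$, every $G(u)$ extends to a function of norm at most $B_{\cV}$ in $C^\beta([0,1]^{d_2})$.
\end{assumption}

We fix the constants and call $(\cU,\rho_y,G)$ \emph{admissible} if the three assumptions hold. The upper bounds also require $s_*>1/2$, which is automatic if $\beta\le1$ or $d_{\cU}\ge1/2$.

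\begin{remark}
For $\beta\le1$ these are the assumptions of \citet{yan2026}, because McShane's extension followed by truncation preserves the $C^\beta$ norm. They also allow $d_{\cU}=0$. Then $\cU$ is finite, and our results apply with any positive $d_{\cU}$.
\end{remark}

\subsection{Approximation theory and model scaling law}

\begin{theorem}[Transformer Approximation]\label{thm:approx}
Let $s_*>1/2$ and $\epsilon\in(0,\epsilon_0)$. There are a composite Gauss--Legendre grid with $n_x\le C\epsilon^{-s_x}$ and an architecture, both determined by $\epsilon$ and the structural constants, with the following property. For every admissible $(\cU,\rho_y,G)$, some network with this architecture satisfies
\begin{equation}\label{eq:error}
\sup_{u\in\cU}\|T_\Theta(u)-G(u)\|_{\rho_y}\le\epsilon .
\end{equation}
The architecture has
\begin{itemize}
\item $L=2$, dimensions $D,d_k^\ell,d_v^\ell\le C$, and $P\le C(\epsilon^{-a-b/2}+\epsilon^{-s_x})$;
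\item $H^1\le n_x+CN_\epsilon$, $H^2=1$, and $d_{\rm ff}^1,d_{\rm ff}^2\le CN_\epsilon$.
\end{itemize}
The weights are bounded by $M_{\max}=\epsilon^{-C}$, and
\begin{equation}\label{eq:size}
N_{\rm total}\le C\left(\frac{\epsilon^{-s_*}}{\log(1/\epsilon)}+\epsilon^{-s_x}\right).
\end{equation}
Moreover, all but $CN_\epsilon$ parameters can be drawn in advance, from a law that does not depend on $(\cU,\rho_y,G)$. For each admissible triple, with probability at least $1-\epsilon^2$, the drawn values can be completed to such a network.
\end{theorem}

\begin{theorem}[Lower Bound on Model Size]\label{thm:approxlower}
Let $\epsilon\in(0,\epsilon_0)$, let $\rho_y$ be uniform on $[0,1]^{d_2}$, and let $X$ be any grid. Suppose that for every admissible $(\cU,\rho_y,G)$, the bound \eqref{eq:error} is achieved on $X$ by a Transformer with at most $L$ blocks, at most $N$ parameters, and weights bounded by $M_{\max}\ge1$. Then
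\begin{equation}\label{eq:lower}
N\ge n_x\ge c\,\epsilon^{-s_x}\qquad\text{and}\qquad NL^2\log(NM_{\max}/\epsilon)\ge c\,\epsilon^{-s_*}.
\end{equation}
In particular, if $M_{\max}\le\epsilon^{-A}$, then $N\ge c'(N_\epsilon+\epsilon^{-s_x})$, where $c'>0$ depends only on $L$, $A$ and the structural constants.
\end{theorem}

The proofs are in Appendices~\ref{app:approx} and~\ref{app:lower}. We note two consequences.

\begin{itemize}
\item \textbf{Model scaling law.} At fixed depth and with polynomially bounded weights, the best worst-case error with $N$ parameters has order $(N\log N)^{-1/s_*}+N^{-1/s_x}$, and two blocks attain it. The exponent $\max\{s_*,s_x\}$ is always smaller than $s_{\rm old}$. For example, if $d_1=d_2=\alpha=\beta=\gamma=1$ and $d_{\cU}=8$, it is $9$ instead of $15$.
\item \textbf{Cost of discretization.} The compatibility condition of \citet{yan2026} can hold for arbitrarily small $\epsilon$ only if $s_*\ge2s_x+d_1/\alpha$. In that whole range the optimal size has order $N_\epsilon$, which does not involve $d_1$ or $\alpha$. When $s_x\ge s_*$ the grid dictates the size, but the additional parameters need no training.
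\end{itemize}

\subsection{Generalization theory and data scaling law}

Take the grid and the architecture of Theorem~\ref{thm:approx}. Freeze the parameters that are drawn in advance, let the others range over $[-M_{\max},M_{\max}]$, and clip the output to $[-B_{\cV},B_{\cV}]$. Call the resulting class $\cH_\epsilon$. Its \emph{stable} subclass is
\[
\cH_\epsilon^{\rm st}:=\bigl\{T\in\cH_\epsilon:\ \|T(u)-T(u')\|_{\rho_y}\le L_G\|u-u'\|_{L^2}^\gamma+2\epsilon\ \text{ for all }u,u'\in\cU\bigr\}.
\]
Both classes contain zero and have compact parameter sets. Let $\widehat T_\epsilon$ and $\widehat T_\epsilon^{\rm st}$ be measurable minimizers of $\widehat\cL_{\cS}$ over $\cH_\epsilon$ and $\cH_\epsilon^{\rm st}$. Expectations below include the draw, which is independent of $\cS$.

\begin{theorem}[Generalization Error]\label{thm:gen}
In Setting~\ref{set:data}, let $(\cU,\rho_y,G)$ be admissible, $s_*>1/2$, $n\ge2$, $n_y\ge1$ and $\epsilon\in(0,\epsilon_0)$. Then
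\[
\EE\,\cL(\widehat T_\epsilon)\le C\Bigl(\epsilon^2+\frac{\epsilon^{-s_*}}{n}\Bigr),\qquad
\EE\,\cL(\widehat T_\epsilon^{\rm st})\le C\Bigl(\epsilon^2+\frac{\epsilon^{-s_*}}{nn_y}+\tau_n\Bigr).
\]
Taking $\epsilon$ of order $n^{-1/(2+s_*)}$ and $(nn_y)^{-1/(2+s_*)}$, respectively, gives
\[
\EE\,\cL(\widehat T_\epsilon)\le Cn^{-\frac2{2+s_*}},\qquad
\EE\,\cL(\widehat T_\epsilon^{\rm st})\le C\Bigl((nn_y)^{-\frac2{2+s_*}}+\tau_n\Bigr).
\]
If $s_x<s_*$, the same bounds hold when no parameter is frozen.
\end{theorem}

\begin{theorem}[Minimax Lower Bound]\label{thm:genlower}
In Setting~\ref{set:data}, let the errors be Gaussian with variance $\sigma^2>0$, and let $\rho_y$ be uniform on $[0,1]^{d_2}$. For all $n\ge2$, $n_y\ge1$ and every grid $X$, there are $\cU$ and $\rho_u$ such that every estimator $\widehat T$ satisfies
\begin{equation}\label{eq:minimax}
\sup_{G:\,(\cU,\rho_y,G)\text{ admissible}}\EE\,\cL(\widehat T)\ge c\Bigl((nn_y)^{-\frac2{2+s_*}}+\tau_n+n_x^{-2/s_x}\Bigr).
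\end{equation}
The estimator is allowed to know $\cU$, $\rho_u$ and $\rho_y$.
\end{theorem}

The proofs are in Appendices~\ref{app:gen} and~\ref{app:lower}. We again note two consequences.

\begin{itemize}
\item \textbf{Data scaling law.} Given a budget of $n_x\ge C$ grid points, take $\epsilon$ of order $(nn_y)^{-1/(2+s_*)}+n_x^{-1/s_x}$. The stable ERM then matches all three terms of \eqref{eq:minimax}. For bounded $n_y$, the unconstrained ERM is already optimal.
\item \textbf{Value of output queries.} In the bound of \citet{yan2026}, increasing $n_y$ changes only a bounded factor. In the minimax rate, the total number $nn_y$ of queries governs the error until it reaches the floor $\tau_n$. For $a>2$ this happens when $n_y$ has order $n^{(2+b)/a}$. The effect resembles the transition from sparse to dense sampling in functional data analysis \citep{cai2011}.
\end{itemize}

\section{Proof Sketch}\label{sec:sketch}

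\subsection{Proof sketch of Theorem~\ref{thm:approx}}

$\bullet$ {\bf Step 1: Oracle approximation (Appendix~\ref{app:oracle}).} We compare the discrete and continuous \emph{norms} of differences of inputs, rather than their inner products. This reduces the grid to $O(\epsilon^{-s_x})$ points. A Gaussian matrix then maps the grid values to a space of constant dimension, with distortion a small power of $1/\epsilon$.

To compensate for the distortion we use about $\epsilon^{-a-b/2}$ anchors. They are arranged in $K\asymp\epsilon^{-a}$ groups, and one output function is stored per group. The output domain is cut into $O(\epsilon^{-b}/\log(1/\epsilon))$ blocks. For each group and block we store a Taylor polynomial and the address of a remainder in a shared dictionary. This table has $O(N_\epsilon)$ entries.

An address can be decoded only if the POU is concentrated on one group, and by continuity this cannot be expected at every input. We therefore let token $j$ add a small multiple of $jk$ to the logits of group $k$. The largest logit is then a convex piecewise linear function of $j$ with fewer than $K$ breakpoints. For every input, all but $K$ tokens thus select a single group. These exceptional tokens are a fraction at most $\epsilon^{b/2}$ of all tokens, and they misread only a small remainder.

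$\bullet$ {\bf Step 2: Transformer realization (Appendices~\ref{app:real} and~\ref{app:proof1}).} The first attention layer computes the sketch and locates the query. The first feedforward layer reads the tables. The second attention layer applies the tilted POUs. The second feedforward layer evaluates the polynomial and reads the dictionary, and the readout averages the tokens.

\subsection{Proof sketch of Theorems~\ref{thm:approxlower}--\ref{thm:genlower}}

Each trained parameter contributes $O(\log(1/\epsilon))$ to the metric entropy, so $\cH_\epsilon$ has entropy $O(\epsilon^{-s_*})$. This gives the bound for $\widehat T_\epsilon$. Given the training inputs, all $nn_y$ observations are independent, which controls the error at those inputs. Stability transfers this control to new inputs, through a transport of $\rho_u$ into twice the empirical measure. For the lower bounds we use a hypercube of operators, inputs that are missed by the sample, and an input that vanishes on the grid.

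\section{Conclusion}

We have determined, up to constant factors, the model size, grid size and sample size that Transformers need for H\"older operators on input classes of finite intrinsic dimension.

Limitation: The order \eqref{eq:size} is proved optimal only at fixed depth, with polynomially bounded weights, and for grids chosen without knowledge of $\cU$. The statistical upper bounds hold for $\sigma=0$, but we prove their optimality only for fixed $\sigma>0$. The stability constraint uses $\cU$, $\rho_y$ and $L_G$. We do not analyze training algorithms.

\begin{thebibliography}{99}
\bibitem[Adcock et al.(2025)]{adcock2025} B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.
\bibitem[Cai and Yuan(2011)]{cai2011} T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.}, 39, 2011.
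\bibitem[Cao(2021)]{cao2021} S. Cao. Choose a Transformer: Fourier or Galerkin. \emph{NeurIPS}, 2021.
\bibitem[Daubechies et al.(2022)]{daubechies2022} I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.}, 55, 2022.
\bibitem[Davis and Rabinowitz(1984)]{davis1984} P. J. Davis and P. Rabinowitz. \emph{Methods of Numerical Integration}. Academic Press, 1984.
\bibitem[de Feo(2026)]{defeo2026} F. de Feo. Approximation theory for Transformers. arXiv:2612.28866, 2026.
\bibitem[Edelman et al.(2022)]{edelman2022} B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. \emph{ICML}, 2022.
\bibitem[Hao et al.(2023)]{hao2023} Z. Hao et al. GNOT: a general neural operator Transformer for operator learning. \emph{ICML}, 2023.
\bibitem[He et al.(2026)]{he2026} X. He, Y. Jiao, X. Lu and J. Z. Yang. Approximation error upper and lower bounds for H\"older class with Transformers. arXiv:2605.07463, 2026.
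\bibitem[Hunt and Kaloshin(1999)]{hunt1999} B. Hunt and V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity}, 12, 1999.
\bibitem[Karnik et al.(2022)]{karnik2022} S. Karnik, R. Wang and M. Iwen. Neural network approximation of continuous functions in high dimensions with applications to inverse problems. arXiv:2208.13305, 2022.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kt1959} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem[Lai and Sun(2026)]{lai2026} Y. Lai and D. Sun. Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555, 2026.
\bibitem[Lanthaler and Stuart(2023)]{lanthaler2023} S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
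\bibitem[Li et al.(2021)]{li2021} Z. Li et al. Fourier neural operator for parametric partial differential equations. \emph{ICLR}, 2021.
\bibitem[Liang et al.(2015)]{liang2015} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Liu et al.(2024)]{liu2024} H. Liu, Z. Zhang, W. Liao and H. Schaeffer. Neural scaling laws of deep ReLU and deep operator network: a theoretical study. arXiv:2410.00357, 2024.
\bibitem[Liu and Shen(2026)]{liushen2026} R. Liu and J. Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.
\bibitem[Lu et al.(2021)]{lu2021} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3, 2021.
\bibitem[Mulmuley et al.(1987)]{mvv1987} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
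\bibitem[Nagler(2026)]{nagler2026} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem[Shen et al.(2022)]{shen2022} Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 157, 2022.
\bibitem[Shi and Liao(2026)]{shi2026} Z. Shi and W. Liao. Learning theory of Transformers: local-to-global approximation via softmax partition of unity. arXiv:2605.08811, 2026.
\bibitem[Tsybakov(2009)]{tsybakov2009} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vaswani et al.(2017)]{vaswani2017} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem[Weed and Bach(2019)]{weed2019} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.
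\bibitem[Yan et al.(2026)]{yan2026} H. Yan, Z. Shi, Y. Xi, P. Chen and W. Liao. Neural scaling laws of Transformer operator network. arXiv:2609.33533, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Additional Definitions and Cited Results}

The norm $\|f\|_{C^\alpha}$ is the sum of the sup norms of all derivatives of order less than $\alpha$, plus the largest H\"older seminorm, with exponent $\alpha-\lceil\alpha\rceil+1$, of a derivative of order $\lceil\alpha\rceil-1$. The Taylor polynomial of a $C^\alpha$ function always means the one of degree $\lceil\alpha\rceil-1$. For a class $\cH$ of predictors, $\cN(\theta,\cH)$ is the least size of a $\theta$-cover in the sup norm over $\cU\times\Omega_{\cV}$. The Hamming distance is $d_H$. We use the following facts.

\begin{itemize}
\item[(F1)] The $k$-point Gauss--Legendre rule has positive weights and integrates polynomials of degree at most $2k-1$ exactly \citep{davis1984}.
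\item[(F2)] For $\theta\in(0,1]$, a ball in $C^\beta([0,1]^{d_2})$ has a $\theta$-cover in the sup norm with at most $\exp(C_0\theta^{-d_2/\beta})$ elements. The constant $C_0$ depends only on $\beta$, $d_2$ and the radius \citep{kt1959}.
\item[(F3)] $\|\operatorname{softmax}(\zb)-\operatorname{softmax}(\zb')\|_1\le2\|\zb-\zb'\|_\infty$ \citep[Corollary A.7]{edelman2022}.
\item[(F4)] For $I\ge8$, the cube $\{0,1\}^I$ contains at least $2^{I/8}$ points at mutual Hamming distance at least $I/8$ \citep[Lemma 2.9]{tsybakov2009}.
\item[(F5)] Suppose laws $\mathbb P_{\zb}$, $\zb\in\{0,1\}^I$, have Kullback--Leibler divergence at most $1$ whenever $d_H(\zb,\zb')=1$. Then every estimator satisfies $\max_{\zb}\EE_{\zb}d_H(\widehat\zb,\zb)\ge cI$, with $c$ absolute \citep[Theorem 2.12]{tsybakov2009}.
\end{itemize}

The lemmas in Appendices~\ref{app:approx}--\ref{app:lower} are proved in Appendix~\ref{app:lemmas}.

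\section{Proof of Theorem~\ref{thm:approx}: Approximation and Model Scaling}\label{app:approx}

We construct a network with error at most $C\epsilon$, for $\epsilon$ below a structural constant. The theorem follows on replacing $\epsilon$ by $\epsilon/C$.

\subsection{Oracle approximation via tilted softmax POU}\label{app:oracle}

Set
\[
r=\epsilon^{1/\gamma},\qquad q=\lceil r^{-1/\alpha}\rceil,\qquad d'=d_{\cU}\Bigl(1+\frac{d_1}{2\alpha}\Bigr),\qquad \kappa=\epsilon^{b/(4d')},\qquad \zeta=\kappa r .
\]
Divide $\Omega_{\cU}$ into $q^{d_1}$ equal cubes. On each cube use the tensor Gauss--Legendre rule with $\lceil\alpha\rceil$ nodes per coordinate. This defines a grid with $n_x=(\lceil\alpha\rceil q)^{d_1}\le C\epsilon^{-s_x}$ points and weights $w_i>0$ that sum to one. Write $\|f\|_X^2=\sum_iw_if(\xb_i)^2$.

\begin{lemma}[Discrete Norm]\label{lem:norm}
All $u,u'\in\cU$ satisfy $\|u-u'\|_{L^2}\le\|u-u'\|_X+Cr$. For each $\theta\in(0,1]$, the class $\cU$ has a $\theta r$-cover in $\|\cdot\|_X$ with at most $C\epsilon^{-a}\theta^{-d'}$ elements.
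\end{lemma}

\begin{lemma}[Sketch in Constant Dimension]\label{lem:sketch}
There is a structural integer $m$ with the following property. Let $\Gamma\in\RR^{m\times n_x}$ have independent standard normal entries, and put $\Phi u=\Gamma(\sqrt{w_i}\,u(\xb_i))_{i\in[n_x]}$. With probability at least $1-\epsilon^2$, each column of $\Gamma$ has norm at most $1/\kappa$, and all $u,u'\in\cU$ satisfy
\begin{equation}\label{eq:sketch}
\kappa\|u-u'\|_X-\zeta\le|\Phi u-\Phi u'|\le\kappa^{-1}\|u-u'\|_X+\zeta .
\end{equation}
\end{lemma}

For the rest of the construction, fix $\Gamma$ in this event.

\begin{lemma}[Grouped Anchors]\label{lem:anchors}
Let $R=\lceil\epsilon^{-b/2}\rceil$, and let $K=\lceil C\epsilon^{-a}\rceil$ with $C$ large enough. Put
\[
P=\max\{KR,n_x+1\},\qquad k(i)=\min\{K,\lceil i/R\rceil\}\quad(i\in[P]).
\]
There are $\bar u_1,\dots,\bar u_K\in\cU$ and a $\kappa^2r$-cover $f_1,\dots,f_P$ of $\cU$ in $\|\cdot\|_X$, such that $\|f_i-\bar u_{k(i)}\|_{L^2}\le r$ for all $i$, and $f_i=f_{KR}$ for $i\ge KR$.
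\end{lemma}

Set $\delta=\zeta^2/(2PK)$ and $\eta=Pe^{-1/\epsilon}$. As $\epsilon\to0$, the quantity $\eta$ decays faster than every power of $\epsilon$. The next lemma breaks ties by perturbation, in the spirit of the isolation lemma of \citet{mvv1987}.

\begin{lemma}[Tilted Softmax POU]\label{lem:pou}
Let $M\ge4/(\delta\epsilon)$, and let $t_1,\dots,t_P$ satisfy $|t_j-j|\le1/4$. For $j\in[P]$ define
\begin{equation}\label{eq:omega}
\bigl(\omega_{ij}(u)\bigr)_{i\in[P]}=\operatorname{softmax}\Bigl(\bigl(-M|\Phi u-\Phi f_i|^2+M\delta\,t_j\,k(i)\bigr)_{i\in[P]}\Bigr).
\end{equation}
The following hold for every $u\in\cU$.
\begin{itemize}
\item[(i)] For all $j$, $\ \sum_i\omega_{ij}(u)\,\|G(\bar u_{k(i)})-G(u)\|_{\rho_y}\le C\epsilon$.
\item[(ii)] For all but at most $K$ indices $j$, there is $k_j\in[K]$ with $\sum_{i:\,k(i)\ne k_j}\omega_{ij}(u)\le\eta$.
\end{itemize}
\end{lemma}

\begin{lemma}[Output Dictionary]\label{lem:dict}
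There are
\begin{itemize}
\item integers $Q,W\le CN_\epsilon$ and $J\le C\epsilon^{-b}/\log(1/\epsilon)$;
\item maps $\iota$ and $\chi$ on $\{0,\dots,Q-1\}^{d_2}$, with $\iota<J$, each of which is a sum of functions of single coordinates that vanish at $0$ and take values in $\{0,\dots,Q^{d_2}\}$;
\item numbers $\psi(0),\dots,\psi(W-1)$ with $\psi_{\max}:=\max|\psi|\le C\epsilon(\log(1/\epsilon))^{1/b}$,
\end{itemize}
with the following property. For each $v$ with $\|v\|_{C^\beta([0,1]^{d_2})}\le B_{\cV}$, there are polynomials $\pi_0,\dots,\pi_{J-1}$ of degree less than $\beta$ with coefficients bounded by $C$, and integers $o_0,\dots,o_{J-1}\in[0,W-1-\max\chi]$, such that
\[
\bigl|v(\yb)-\pi_{\iota(\pb)}(\yb)-\psi\bigl(o_{\iota(\pb)}+\chi(\pb)\bigr)\bigr|\le C\epsilon
\]
whenever $\yb\in[0,1]^{d_2}$ and $\|\yb-\pb/Q\|_\infty\le1/Q$.
\end{lemma}

Here $\iota(\pb)$ numbers the block that contains $\pb$, and $\chi(\pb)$ is the position of $\pb$ within that block.

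\subsection{Transformer realization of the oracle approximation}\label{app:real}

Set $\Delta=1/(2Q\lceil\epsilon^{-2}\rceil)$ and $M=\epsilon^{-1}\max\{4/\delta,1/\Delta\}$. We take $D$ to be a structural constant large enough for the vectors below, and we fill unused coordinates with zeros.

\begin{lemma}[Feedforward Tables and Polynomials]\label{lem:ffn}
(i) Given vectors $\mathbf v_0,\dots,\mathbf v_I$, there is a ReLU network on $\RR$ with one hidden layer of $2I$ units that equals $\mathbf v_i$ on $[i-\frac14,i+\frac14]$, equals $\mathbf v_I$ on $[I,\infty)$, and takes all its values in the convex hull of the $\mathbf v_i$. Its weights are at most $I+4\max_i|\mathbf v_i|$.

(ii) A fixed polynomial on a fixed box is approximated uniformly within $\epsilon$ by a ReLU network with one hidden layer of $O(\epsilon^{-1/2})$ units and weights of size $O(1)$.
\end{lemma}

\begin{lemma}[First Attention Layer]\label{lem:att}
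There are a set $E\subset\Omega_{\cV}$ with $\rho_y(E)\le d_2\epsilon^2$, a map $\pb:\Omega_{\cV}\to\{0,\dots,Q-1\}^{d_2}$ with $\|\yb-\pb(\yb)/Q\|_\infty\le1/Q$, a preprocessing map, and a layer $A_1$ with $H^1=n_x+d_2Q+2$, $d_k^1=2$ and $d_v^1=1$, such that column $j$ of $A_1(\Zb_0)$ is
\[
(\Phi u,\ \yb,\ t_j,\ e_j,\ \widetilde\chi).
\]
The number $t_j$ does not depend on $(u,\yb)$, and $|t_j-j|\le1/4$. For $\yb\notin E$,
\[
\bigl|e_j-J(k(j)-1)-\iota(\pb(\yb))\bigr|\le\tfrac14,\qquad |\widetilde\chi-\chi(\pb(\yb))|\le\tfrac18 .
\]
All weights are at most $\epsilon^{-C}$. The preprocessing, the first $n_x$ heads and their columns of $\Wb_1^O$ are determined by $\epsilon$, $\Gamma$ and the structural constants.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:proof1}

\begin{proof}
Apply Lemma~\ref{lem:dict} to an extension of each $G(\bar u_k)$. This gives polynomials $\pi_{k,l}$ and integers $o_{k,l}$ for $k\in[K]$ and $0\le l<J$. We identify a polynomial with its coefficient vector.

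\medskip\noindent\textbf{Transformer construction.}
Take the preprocessing and $A_1$ from Lemma~\ref{lem:att}. The layer $F_1$ copies $\Phi u$, $\yb$, $t_j$ and $\widetilde\chi$ using $x=x_+-(-x)_+$, and it produces the constant $1$ with its bias. It also contains two tables from Lemma~\ref{lem:ffn}(i):
\begin{itemize}
\item The first reads $t_j$ and returns exactly $(\Phi f_j,|\Phi f_j|^2,k(j))$. This vector is constant for $j\ge KR$, so $2KR$ units suffice.
\item The second reads $e_j$ and stores $(\pi_{k,l},o_{k,l})$ at position $J(k-1)+l$. It has at most $2KJ$ units. Denote its output by $(\pi^j,o^j)$.
\end{itemize}
The single head of $A_2$ uses
\[
\text{query } M(2\Phi u,-1,\delta t_j),\qquad \text{key } (\Phi f_i,|\Phi f_i|^2,k(i)),\qquad \text{value } (\yb,\pi^i,o^i+\widetilde\chi).
\]
Its scores differ from the logits in \eqref{eq:omega} by $M|\Phi u|^2$, which does not depend on $i$. The attention weights are therefore exactly $\omega_{ij}=\omega_{ij}(u)$, and they do not depend on $\yb$. Token $j$ now holds
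\[
\yb,\qquad \bar\pi_j=\sum_i\omega_{ij}\pi^i,\qquad \bar o_j=\sum_i\omega_{ij}o^i+\widetilde\chi .
\]
By the convex hull property, the coefficients of $\bar\pi_j$ are bounded by $C$ for every $\yb$, including $\yb\in E$.

The map $(\pi,\yb)\mapsto\pi(\yb)$ is a fixed polynomial. The layer $F_2$ approximates it by Lemma~\ref{lem:ffn}(ii) and adds $\Psi(\bar o_j)$, where $\Psi$ is the table of $\psi(0),\dots,\psi(W-1)$. Its output $T_j$ at token $j$ satisfies
\begin{equation}\label{eq:Tj}
|T_j-\bar\pi_j(\yb)-\Psi(\bar o_j)|\le\epsilon,\qquad |\Psi|\le\psi_{\max}.
\end{equation}
The readout is $T_\Theta=P^{-1}\sum_jT_j$. In particular, $|T_\Theta|\le C$ everywhere.

\medskip\noindent\textbf{Error bound.}
Fix $u\in\cU$ and $\yb\notin E$, and write $l=\iota(\pb(\yb))$ and $\chi=\chi(\pb(\yb))$. The second table is then exact, so $\pi^i=\pi_{k(i),l}$ and $o^i=o_{k(i),l}$. By \eqref{eq:Tj} and Lemma~\ref{lem:dict},
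\[
\Bigl|T_j-\sum_i\omega_{ij}G(\bar u_{k(i)})(\yb)\Bigr|\le C\epsilon+D_j,\qquad
D_j:=\Bigl|\Psi(\bar o_j)-\sum_i\omega_{ij}\psi(o_{k(i),l}+\chi)\Bigr| .
\]
We always have $D_j\le2\psi_{\max}$. If $j$ is not exceptional in Lemma~\ref{lem:pou}(ii), then
\[
|\bar o_j-o_{k_j,l}-\chi|\le W\eta+\tfrac18\le\tfrac14 .
\]
In that case $\Psi(\bar o_j)=\psi(o_{k_j,l}+\chi)$, and so $D_j\le2\eta\psi_{\max}$. Since $K/P\le1/R\le\epsilon^{b/2}$,
\[
\frac1P\sum_jD_j\le2\psi_{\max}\bigl(\epsilon^{b/2}+\eta\bigr)\le C\epsilon .
\]
Let $\bar v=P^{-1}\sum_{i,j}\omega_{ij}G(\bar u_{k(i)})$. We have shown that $|T_\Theta(u)-\bar v|\le C\epsilon$ outside $E$. On $E$ the difference is at most $C$, and $\rho_y(E)\le d_2\epsilon^2$. Hence $\|T_\Theta(u)-\bar v\|_{\rho_y}\le C\epsilon$. The weights do not depend on $\yb$, so Lemma~\ref{lem:pou}(i) gives $\|\bar v-G(u)\|_{\rho_y}\le C\epsilon$. The triangle inequality completes the error bound.

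\medskip\noindent\textbf{Parameter count and magnitude.}
The embedding and head dimensions are bounded, so $N_{\rm total}\le C(P+H^1+d_{\rm ff}^1+d_{\rm ff}^2)$. Since $b>0$ and $s_*>1/2$,
\[
d_{\rm ff}^1\le2KR+2KJ+C\le CN_\epsilon,\qquad d_{\rm ff}^2\le2W+C\epsilon^{-1/2}\le CN_\epsilon .
\]
Also $P+H^1\le C(N_\epsilon+n_x)$. This proves \eqref{eq:size}.

The parameters drawn in advance are the preprocessing, the readout, and the first $n_x$ heads with their output columns. They are functions of $\Gamma$, and at most $C(Q+d_{\rm ff}^1+d_{\rm ff}^2)\le CN_\epsilon$ parameters remain. The success probability is that of Lemma~\ref{lem:sketch}. Finally, $M$, $P$, $KJ$, $W$ and $|\Phi f_i|\le B_{\cU}\sqrt{n_x}/\kappa$ are all at most $\epsilon^{-C}$. The same therefore holds for every weight.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}: Generalization and Data Scaling}\label{app:gen}

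\subsection{Covering numbers, least squares and transport}

The first two lemmas follow standard arguments; compare \citet{yan2026} for the first and \citet{liang2015} for the second. The third modifies the multiscale transport bound of \citet{weed2019} by letting each sample receive twice its share of mass.

\begin{lemma}[Covering Number]\label{lem:cover}
Fix a grid and an architecture with $L$ blocks and at most $N$ parameters. Let $N'$ parameters vary in $[-M_{\max},M_{\max}]$, and fix the others in this interval. Put $B=\max\{2,N,M_{\max},B_{\cU}\}$. Every class $\cH$ of such networks, clipped or not, satisfies $\log\cN(\theta,\cH)\le CN'L^2\log(B/\theta)$ for $\theta\in(0,1]$.
\end{lemma}

For a function $f$ of $(u,\yb)$, write $\|f\|_{\cS}^2=(nn_y)^{-1}\sum_{i,j}f(u_i,\yb_{i,j})^2$.

\begin{lemma}[Oracle Inequality]\label{lem:erm}
Suppose the points $(u_i,\yb_{i,j})$ can be split into $n_0$ independent blocks of equal size, not necessarily identically distributed, and the errors are as in Setting~\ref{set:data}. For fixed $f$ put $\|f\|_*^2=\EE\|f\|_{\cS}^2$. If $\cH$ is a class bounded by $B_{\cV}$, then for $\theta\in(0,1]$ the ERM over $\cH$ satisfies
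\[
\EE\|\widehat T-G\|_*^2\le4\inf_{T\in\cH}\|T-G\|_*^2+C\Bigl(\frac{\log\cN(\theta,\cH)}{n_0}+\theta\Bigr).
\]
\end{lemma}

\begin{lemma}[Transport with Spare Capacity]\label{lem:transport}
Let $\rho_n$ be the empirical law of $u_1,\dots,u_n$. There is a function $Y\ge0$ of $u_1,\dots,u_n$ with $\EE Y\le C\tau_n$ such that the following holds for every sample. Some probability measure $\mu$ on $\cU\times\cU$ has first marginal $\rho_u$, has second marginal at most $2\rho_n$, and satisfies $\int\|u-u'\|_{L^2}^{2\gamma}\,d\mu\le Y$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gen}}

\begin{proof}
The draw in Theorem~\ref{thm:approx} fails with probability at most $\epsilon^2$. Every risk is at most $4B_{\cV}^2$, so failure contributes at most $C\epsilon^2$. Fix a successful draw, and let $T^*$ be the clipped network from Theorem~\ref{thm:approx}. Clipping preserves \eqref{eq:error}, and the triangle inequality shows that $T^*\in\cH_\epsilon^{\rm st}$.

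Apply Lemma~\ref{lem:cover} with $N'\le CN_\epsilon$, $B\le\epsilon^{-C}$ and $\theta=\epsilon^2$. Both $\cH_\epsilon$ and $\cH_\epsilon^{\rm st}$ have $\log\cN\le C\epsilon^{-s_*}$. If $s_x<s_*$, then $N_{\rm total}\le CN_\epsilon$, so this bound also holds with no parameter frozen.

\medskip\noindent\textbf{Unconstrained ERM.}
Use Lemma~\ref{lem:erm} with one block for each training function. Then $n_0=n$ and $\|T-G\|_*^2=\cL(T)$, which gives the first bound.

\medskip\noindent\textbf{Stable ERM.}
Put $e(u)=\|\widehat T_\epsilon^{\rm st}(u)-G(u)\|_{\rho_y}$. Conditionally on $u_1,\dots,u_n$, Lemma~\ref{lem:erm} applies with $n_0=nn_y$ and $\|T-G\|_*^2=n^{-1}\sum_i\|T(u_i)-G(u_i)\|_{\rho_y}^2$. The error of $T^*$ is at most $\epsilon$ at every input, so
\[
\EE\int e^2\,d\rho_n\le C\Bigl(\epsilon^2+\frac{\epsilon^{-s_*}}{nn_y}\Bigr).
\]
Stability and Assumption~\ref{as:op} give $e(u)\le e(u')+2L_G\|u-u'\|_{L^2}^\gamma+2\epsilon$. Squaring and integrating against the measure of Lemma~\ref{lem:transport} yields
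\[
\cL(\widehat T_\epsilon^{\rm st})=\int e^2\,d\rho_u\le6\int e^2\,d\rho_n+12L_G^2Y+12\epsilon^2 .
\]
Taking expectations gives the second bound. The rates follow by substituting for $\epsilon$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:approxlower} and~\ref{thm:genlower}: Lower Bounds}\label{app:lower}

\subsection{Hard families of operators}

In this appendix $\rho_y$ is uniform on $[0,1]^{d_2}$.

\begin{lemma}[Separated Inputs]\label{lem:inputs}
There are a class $\cU_0=\{g_1,g_2,\dots\}$ and a structural constant $c_0\in(0,B_{\cV}]$ such that $(\cU_0,\rho_y,G)$ is admissible whenever $\|G(g_k)\|_{C^\beta}\le B_{\cV}$ and $\|G(g_k)\|_\infty\le c_0k^{-1/a}$ for all $k$.
\end{lemma}

\begin{lemma}[Hypercube of Operators]\label{lem:cube}
For $0<\theta\le c$ there are integers $K_\theta$ and $I\ge\max\{8,c\theta^{-s_*}\}$, and admissible operators $G_{\zb}$ on $\cU_0$ indexed by $\zb\in\{0,1\}^I$, such that
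\begin{equation}\label{eq:cube}
\frac1{K_\theta}\sum_{k\le K_\theta}\|G_{\zb}(g_k)-G_{\zb'}(g_k)\|_{\rho_y}^2=c_1\theta^2\,\frac{d_H(\zb,\zb')}{I}
\end{equation}
for a structural constant $c_1$.
\end{lemma}

\begin{lemma}[An Input That Vanishes on the Grid]\label{lem:invisible}
For every grid $X$ there are a function $f$ that vanishes on $X$ and an admissible operator $G$ on $\{0,f\}$, such that $G(0)=0$ and $G(f)$ is a constant of size at least $cn_x^{-1/s_x}$.
\end{lemma}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:approxlower}]
A predictor gives the same output at the two inputs of Lemma~\ref{lem:invisible}. Hence $cn_x^{-1/s_x}\le2\epsilon$. Since $N\ge P>n_x$, the first part of \eqref{eq:lower} follows.

Apply Lemma~\ref{lem:cube} with $\theta=C\epsilon$ and $C$ large. By (F4) and \eqref{eq:cube}, there are at least $2^{I/8}$ admissible operators whose mutual distances in $\sup_u\|\cdot\|_{\rho_y}$ exceed $4\epsilon$. Their approximating networks are more than $2\epsilon$ apart in the sup norm, so no $\epsilon$-ball contains two of them. An architecture is specified by its depth and by at most $4L+2$ dimensions, each at most $N$. Lemma~\ref{lem:cover} therefore gives
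\[
c\epsilon^{-s_*}\le\frac I8\log2\le\log(LN^{4L+2})+CNL^2\log(NM_{\max}/\epsilon).
\]
This proves the second part of \eqref{eq:lower}. For the last claim we may assume $N\le\epsilon^{-s_*}$. The logarithm in \eqref{eq:lower} is then at most $(s_*+A+1)\log(1/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genlower}]
It suffices to prove each term separately and then use the example for the largest one.

\emph{First term.} Let $\rho_u$ be uniform on $g_1,\dots,g_{K_\theta}$. By \eqref{eq:cube}, the laws of the sample under two neighboring operators $G_{\zb}$ have divergence at most
\[
\frac{c_1nn_y\theta^2}{2\sigma^2I}\le Cnn_y\theta^{2+s_*}.
\]
This is at most $1$ for $\theta=c(nn_y)^{-1/(2+s_*)}$. Given $\widehat T$, let $G_{\widehat\zb}$ be a nearest member of the family in $L^2(\rho_u\otimes\rho_y)$. If the true operator is $G_{\zb}$, the triangle inequality gives $\cL(\widehat T)\ge c_1\theta^2d_H(\widehat\zb,\zb)/(4I)$. By (F5), the worst-case risk is at least $c\theta^2$.

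\emph{Second term.} Let $\rho_u$ be uniform on $g_1,\dots,g_{2n}$. Let $G(g_k)$ be the constant $\pm c_0k^{-1/a}$, with independent uniform signs. Each $g_k$ is absent from the sample with probability $(1-\frac1{2n})^n\ge\frac12$. On this event its sign is independent of the data. The risk averaged over the signs is thus at least
\[
\frac{c_0^2}{4n}\sum_{k\le2n}k^{-2/a}\ge c\tau_n .
\]

\emph{Third term.} Let $\rho_u$ be uniform on the two inputs of Lemma~\ref{lem:invisible}. Every predictor then has risk at least $\|G(f)\|_{\rho_y}^2/4\ge cn_x^{-2/s_x}$.
\end{proof}

\section{Proofs of Supporting Lemmas}\label{app:lemmas}

\subsection{Proofs for the oracle approximation}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $f=u-u'$. For an integer $\lambda\ge1$, divide each grid cube into $\lambda^{d_1}$ equal subcubes. On each subcube, let $p_\lambda$ be the Taylor polynomial of $f$ at its center. Then $\|f-p_\lambda\|_\infty\le C(\lambda q)^{-\alpha}\le Cr\lambda^{-\alpha}$.

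On each grid cube, $p_1^2$ is a polynomial of degree at most $2\lceil\alpha\rceil-2$. By (F1), $\|p_1\|_X=\|p_1\|_{L^2}$. Both norms are dominated by the sup norm, and the first claim follows.

Let $A'$ be a subcube of a grid cube $A$. Equivalence of norms on polynomials of bounded degree gives
\[
\sup_{A'}p_\lambda^2\le\frac C{\operatorname{vol}A'}\int_{A'}p_\lambda^2\le\frac{C\lambda^{d_1}}{\operatorname{vol}A}\int_Ap_\lambda^2 .
\]
The weights in $A$ sum to $\operatorname{vol}A$, so $\|p_\lambda\|_X^2\le C\lambda^{d_1}\|p_\lambda\|_{L^2}^2$. Hence, for a structural constant $C_2\ge1$,
\[
\|f\|_X\le C_2\lambda^{d_1/2}\|f\|_{L^2}+C_2r\lambda^{-\alpha}+C_2 r\lambda^{-\alpha}\cdot\mathbf 1\{\lambda\ge1\}
\]
will follow once we account for the difference $f-p_\lambda$ only on those subcubes that contain a node. To do so, use the first inequality of the previous display at each node $\xb_i\in A'\subset A$:
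\[
|f(\xb_i)|\le C\Bigl(\frac1{\operatorname{vol}A'}\int_{A'}p_\lambda^2\Bigr)^{1/2}+Cr\lambda^{-\alpha}
\le C\Bigl(\frac{\lambda^{d_1}}{\operatorname{vol}A}\int_Af^2\Bigr)^{1/2}+Cr\lambda^{-\alpha}.
\]
In the second step we replaced $p_\lambda$ by $f$ inside the average over $A'$, and only then enlarged $A'$ to $A$. Squaring and summing with the weights $w_i$ gives
\[
\|f\|_X\le C_2\lambda^{d_1/2}\|f\|_{L^2}+C_2r\lambda^{-\alpha}.
\]
Take $\lambda=\lceil(2C_2/\theta)^{1/\alpha}\rceil$. An $L^2$ cover of radius $\theta r/(2C_2\lambda^{d_1/2})$ is then a $\theta r$-cover in $\|\cdot\|_X$. By Assumption~\ref{as:in}, it can be chosen with at most $Cr^{-d_{\cU}}\theta^{-d'}=C\epsilon^{-a}\theta^{-d'}$ elements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
For fixed $\zb\ne0$, the vector $\Gamma\zb/|\zb|$ is standard normal in $\RR^m$. Its density is bounded and its $m$-th moment is finite. Therefore
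\begin{equation}\label{eq:onevector}
\kappa|\zb|\le|\Gamma\zb|\le\kappa^{-1}|\zb|
\end{equation}
fails with probability at most $C_m\kappa^m$, where $C_m$ depends only on $m$.

Use Lemma~\ref{lem:norm} to cover $\cU$ in $\|\cdot\|_X$ at radius $\kappa\zeta/(4\sqrt{n_x})$. Consider the $n_x$ coordinate vectors, together with the vectors $(\sqrt{w_i}(f-f')(\xb_i))_i$ for all pairs $f,f'$ of centers. There are at most $\epsilon^{-A}$ of them, where $A$ is a structural constant that does not depend on $m$. Fix $m\ge4d'(A+3)/b$. Then \eqref{eq:onevector} holds for all these vectors, except with probability at most $C_m\epsilon^3\le\epsilon^2$.

On this event the columns of $\Gamma$ have norm at most $1/\kappa$, so its operator norm is at most $\sqrt{n_x}/\kappa$. Replacing $u$ and $u'$ by their nearest centers changes each of $|\Phi u-\Phi u'|$, $\kappa\|u-u'\|_X$ and $\kappa^{-1}\|u-u'\|_X$ by at most $\zeta/2$. This gives \eqref{eq:sketch}.
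\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
Since $\kappa^{-2d'}=\epsilon^{-b/2}$, Lemma~\ref{lem:norm} gives a $\kappa^2r$-cover in $\|\cdot\|_X$ with at most $C\epsilon^{-a}R$ elements. Assign each element to a nearest center of an $r$-cover in $L^2$, which has at most $C_1\epsilon^{-a}$ centers. Split the elements assigned to each center into groups of size $R$, and complete the last group by repetition. This produces at most $(C+C_1)\epsilon^{-a}$ groups. Repeat groups until there are $K$, list them consecutively, and let $\bar u_k$ be the center of group $k$. Extend the list to length $P$ by repeating its last element.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pou}]
(i) Every tilt $\delta t_jk(i)$ lies in $[0,\zeta^2]$. Some anchor is within $\kappa^2r$ of $u$ in $\|\cdot\|_X$. By \eqref{eq:sketch}, its sketch is within $2\zeta$ of $\Phi u$, so its logit is at least $-4M\zeta^2$. An anchor with $|\Phi u-\Phi f_i|>3\zeta$ has logit at most $-8M\zeta^2$. Such anchors have total weight at most $Pe^{-4M\zeta^2}\le\eta$, and they contribute at most $2B_{\cV}\eta$ to the sum.

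Every other anchor has $\|u-f_i\|_X\le4r$ by \eqref{eq:sketch}. Lemmas~\ref{lem:norm} and~\ref{lem:anchors} then give $\|u-\bar u_{k(i)}\|_{L^2}\le Cr$. By Assumption~\ref{as:op}, these anchors contribute at most $L_G(Cr)^\gamma\le C\epsilon$.

(ii) For $k\in[K]$ define the affine function
\[
h_k(t)=\delta kt-\min_{i:\,k(i)=k}|\Phi u-\Phi f_i|^2,
\]
and let $h=\max_kh_k$. The function $h$ is convex and piecewise linear, with at most $K-1$ breakpoints. The open intervals $I_j=(t_j-\frac14,t_j+\frac14)$ are disjoint, so at most $K-1$ of them contain a breakpoint.

Suppose $I_j$ contains none. Then $h=h_{k_j}$ on $I_j$ for some $k_j$. For $k\ne k_j$, the affine function $h_{k_j}-h_k$ is nonnegative on $I_j$, and its slope has absolute value at least $\delta$. Its value at the midpoint $t_j$ is therefore at least $\delta/4$. Thus every logit outside group $k_j$ is at least $M\delta/4\ge1/\epsilon$ below the largest logit. The total weight of these anchors is at most $Pe^{-1/\epsilon}=\eta$.
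\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
Let $Q_0\ge1$ be an integer and let $\mathbf n\in\{0,\dots,Q_0-1\}^{d_2}$. Let $\pi$ be the Taylor polynomial of $v$ at $\mathbf n/Q_0$. Its coefficients in the monomial basis are bounded by $C$. Consider
\[
\varrho_{\mathbf n}(\zb)=Q_0^\beta\,(v-\pi)\bigl((\mathbf n+\zb)/Q_0\bigr)
\]
on the box of those $\zb\in[-1,1]^{d_2}$ for which it is defined. This box contains $[0,1]^{d_2}$. All derivatives of $\varrho_{\mathbf n}$ of order less than $\beta$ vanish at $0$, and the top derivatives have H\"older seminorm at most $B_{\cV}$. Hence $\|\varrho_{\mathbf n}\|_{C^\beta}\le C_3$, with $C_3$ structural.

Let $C_0$ be the constant of (F2) for radius $C_3$, and put
\[
\Lambda=\frac a{C_0}\log\frac1\epsilon,\qquad Q_0=\bigl\lceil(\Lambda^{1/b}\epsilon)^{-1/\beta}\bigr\rceil,\qquad Q_1=\bigl\lceil\Lambda^{1/(b\min\{\beta,1\})}\bigr\rceil .
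\]
By (F2), the ball of radius $C_3$ has a $\Lambda^{-1/b}$-cover $\varphi_0,\dots,\varphi_{W_0-1}$ with $W_0\le\epsilon^{-a}$. Set $Q=Q_0Q_1$, $J=Q_0^{d_2}$ and $W=W_0Q_1^{d_2}$. Then $J\le C\epsilon^{-b}/\Lambda$. Up to powers of $\Lambda$, we have $Q\le C\epsilon^{-1/\beta}$ and $W\le C\epsilon^{-a}$. Both $1/\beta$ and $a$ are less than $s_*$, so $Q,W\le CN_\epsilon$.

Write $\pb=Q_1\mathbf n+\mathbf l$ with $\mathbf l\in\{0,\dots,Q_1-1\}^{d_2}$. For $0\le w<W_0$ define
\[
\iota(\pb)=\sum_{\nu}Q_0^{\nu-1}\mathbf n_\nu,\qquad \chi(\pb)=\sum_\nu Q_1^{\nu-1}\mathbf l_\nu,\qquad
\psi\bigl(Q_1^{d_2}w+\chi(\pb)\bigr)=Q_0^{-\beta}\varphi_w(\mathbf l/Q_1).
\]
Since $Q_0^{-\beta}\le\Lambda^{1/b}\epsilon$, the bound on $\psi_{\max}$ holds. For the block $\mathbf n$, take the polynomial $\pi$ above and the integer $o=Q_1^{d_2}w$, where $\varphi_w$ is within $\Lambda^{-1/b}$ of $\varrho_{\mathbf n}$ on $[0,1]^{d_2}$.

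If $\|\yb-\pb/Q\|_\infty\le1/Q$, then $\zb=Q_0\yb-\mathbf n$ lies in the box, and $\|\zb-\mathbf l/Q_1\|_\infty\le1/Q_1$. The error at $\yb$ is therefore
\[
Q_0^{-\beta}\bigl|\varrho_{\mathbf n}(\zb)-\varphi_w(\mathbf l/Q_1)\bigr|\le Q_0^{-\beta}\bigl(CQ_1^{-\min\{\beta,1\}}+\Lambda^{-1/b}\bigr)\le C\epsilon. \qedhere
\]
\end{proof}

\subsection{Proofs for the Transformer realization}

\begin{proof}[Proof of Lemma~\ref{lem:ffn}]
For (i), use
\[
x\mapsto\mathbf v_0+2\sum_{i=1}^I(\mathbf v_i-\mathbf v_{i-1})\bigl[(x-i+\tfrac34)_+-(x-i+\tfrac14)_+\bigr].
\]
This function moves linearly from $\mathbf v_{i-1}$ to $\mathbf v_i$ on $[i-\frac34,i-\frac14]$, and it is constant elsewhere.

For (ii), polarization writes the polynomial as a finite linear combination of powers of linear forms. On a bounded interval, the piecewise linear interpolant of $x^k$ with mesh $h$ has error $O(h^2)$. It is a ReLU network with $O(1/h)$ units and bounded weights. Take $h$ to be a small multiple of $\sqrt\epsilon$.
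\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:att}]
Choose the preprocessing so that column $i$ of $\Zb_0$ is column $i$ of $\mathbf X$ followed by
\[
\bigl(1,\ i,\ i^2,\ J(k(i)-1),\ \mathbf 1\{i=n_x+1\}\bigr).
\]
Below, $i$ is the source token and $j$ is the target token. A score that does not depend on $j$ is produced with the constant query $1$.

\emph{Sensor heads.} Head $h\in[n_x]$ has scores $M(2hi-i^2)$, and its value is the row of function values. Each $i\ne h$ receives weight at most $e^{-M}$. At every token these heads output $\mathbf A(u(\xb_i))_{i\in[n_x]}$, for a fixed $n_x\times n_x$ matrix $\mathbf A$. The absolute row sums of $\mathbf A-\mathbf I$ are at most $2\eta\le1/2$. So $\mathbf A$ is invertible, and the absolute row sums of $\mathbf A^{-1}$ are at most $2$. As in \citet{defeo2026}, the output matrix can undo this mixing. The weights $\Gamma\operatorname{diag}(\sqrt{w_i})\mathbf A^{-1}$ give exactly $\Phi u$, and they are bounded by $2n_x/\kappa$.

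\emph{Query heads.} For $\nu\in[d_2]$, a head with zero scores, whose value is $P$ times the row containing $y_\nu$, gives $y_\nu$ at every token.

\emph{Position heads.} Two heads use query $M(2j,-1)$ and key $(i,i^2)$, with values $i$ and $J(k(i)-1)$. The first output is $t_j$, and it is within $P\eta\le1/8$ of $j$. The second is within $JK\eta\le1/8$ of $J(k(j)-1)$.

\emph{Threshold heads.} For $\nu\in[d_2]$ and $p\in[Q-1]$, divide $((p-1)/Q,p/Q)$ into $\lceil\epsilon^{-2}\rceil$ open intervals of length $2\Delta$. Select one that has least mass under the law of $y_\nu$, and let $\vartheta_{\nu,p}$ be its midpoint. Let $E$ be the set of $\yb$ for which some $y_\nu$ lies in an interval selected for that coordinate. Summing over $p$ and $\nu$ gives $\rho_y(E)\le d_2\epsilon^2$. Put
\[
\pb(\yb)_\nu=\sum_{p=1}^{Q-1}\mathbf 1\{y_\nu>\vartheta_{\nu,p}\}.
\]
Then $|y_\nu-\pb(\yb)_\nu/Q|\le1/Q$.

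Head $(\nu,p)$ gives score $M(y_\nu-\vartheta_{\nu,p})+\log(P-1)$ to token $n_x+1$, and score $0$ to the others. This score is linear in the source token. The value is the indicator of token $n_x+1$, so the output is $(1+e^{-M(y_\nu-\vartheta_{\nu,p})})^{-1}$. For $\yb\notin E$, this is within $e^{-M\Delta}\le e^{-1/\epsilon}$ of $\mathbf 1\{y_\nu>\vartheta_{\nu,p}\}$.

By the additive form in Lemma~\ref{lem:dict}, $\iota(\pb(\yb))$ and $\chi(\pb(\yb))$ are linear combinations of these indicators, with coefficients at most $Q^{d_2}$ in absolute value. The same combinations of head outputs have error at most $d_2Q^{d_2+1}e^{-1/\epsilon}\le1/8$. Add the first combination to the output of the second position head to obtain $e_j$. The second combination is $\widetilde\chi$.

The number of heads is $n_x+d_2+2+d_2(Q-1)$, and every weight used is at most $\epsilon^{-C}$.
\end{proof}

\subsection{Proofs for the generalization bound}

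\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Every matrix dimension, weight and input entry is at most $B$. The entries of $\Zb_0$ are therefore at most $B^4$. Attention takes convex combinations, so an attention layer multiplies such a bound by at most $B^4$. A feedforward layer multiplies it by at most $B^6$. All intermediate quantities, including the scores, are thus at most $B^{CL}$.

The network consists of $O(L)$ successive stages, with the heads evaluated in parallel. Each stage is a matrix product, a sum, a ReLU or a softmax. By (F3) and the preceding bound, each stage multiplies the largest entrywise perturbation by at most $B^{CL}$. The output is therefore $B^{CL^2}$-Lipschitz in the parameters for the sup norm, and clipping preserves this.

Divide the parameter cube into cubes of side $\theta B^{-CL^2}$. From each cube that contains parameters of a member of $\cH$, choose one such member. These members form a $\theta$-cover of the stated size.
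\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
Let $f$ range over $\{T-G:T\in\cH\}$, so that $f^2\le V:=4B_{\cV}^2$. Put $\langle\xi,f\rangle=(nn_y)^{-1}\sum_{i,j}\xi_{i,j}f(u_i,\yb_{i,j})$ and
\[
U_1(f)=\tfrac12\|f\|_*^2-\|f\|_{\cS}^2,\qquad U_2(f)=4\langle\xi,f\rangle-\|f\|_{\cS}^2 .
\]
A random variable $Z\in[0,1]$ satisfies $\EE e^{-Z}\le1-\EE Z/2\le e^{-\EE Z/2}$. Applying this to the block averages of $f^2/V$ gives $\EE\exp(n_0U_1(f)/V)\le1$. Conditioning on the design and using the sub-Gaussian bound gives $\EE\exp(nn_yU_2(f)/(8\sigma^2))\le1$. If $\sigma=0$, then simply $U_2\le0$.

By Jensen's inequality, the expected maximum of $U_1$ or $U_2$ over a minimal $\theta$-cover is at most $C\log\cN(\theta,\cH)/n_0$. Passing from the cover to the whole class adds at most $C\theta$, because $\EE|\xi_{i,j}|\le\sigma$.

Let $\widehat f=\widehat T-G$, and fix any $f^*$ in the class. The ERM property gives $\|\widehat f\|_{\cS}^2\le\|f^*\|_{\cS}^2+2\langle\xi,\widehat f-f^*\rangle$. Hence $\EE\|\widehat f\|_{\cS}^2\le2\|f^*\|_*^2+\EE\sup U_2$. Combine this with $\|\widehat f\|_*^2\le2\|\widehat f\|_{\cS}^2+2\sup U_1$.
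\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Use the metric $\|u-u'\|_{L^2}^\gamma$, and put $j_n=\lceil a^{-1}\log_2n\rceil$. For $j\in[j_n]$ choose a $2^{-j}$-cover with at most $C_12^{ja}$ centers. Map each $u$ to a nearest center of level $j_n$, and each center of level $j\ge2$ to a nearest center of level $j-1$, breaking ties by a fixed order. The fibers of the composed maps form nested partitions $\mathcal A_j$. Add $\mathcal A_0=\{\cU\}$. The cells of $\mathcal A_j$ have diameter at most $C2^{-j}$.

Regard $\rho_u$ as supply and $2\rho_n$ as capacity. For $j=j_n,\dots,0$, match as much remaining supply as possible to remaining capacity within each cell of $\mathcal A_j$. After a cell $A$ has been treated, either its supply or its capacity is exhausted, and no match has left $A$. Its unmatched supply is therefore $(\rho_u(A)-2\rho_n(A))_+$. At level $0$ all supply is matched. The resulting measure $\mu$ has the required marginals, and its cost is at most
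\[
Y:=C4^{-j_n}+C\sum_{j=1}^{j_n}4^{-j}\sum_{A\in\mathcal A_j}\bigl(\rho_u(A)-2\rho_n(A)\bigr)_+ .
\]
For $p>0$ we have $(p-2\widehat p)_+\le(p-\widehat p)^2/p$. Since $\rho_n(A)$ has mean $\rho_u(A)$ and variance at most $\rho_u(A)/n$, each positive part has expectation at most $1/n$. Consequently
\[
\EE Y\le Cn^{-2/a}+\frac Cn\sum_{j=1}^{j_n}2^{j(a-2)}\le C\tau_n. \qedhere
\]
\end{proof}

\subsection{Proofs for the lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:inputs}]
Write $d=d_{\cU}$ and $p=\lceil2d\rceil$. For $j\ge0$ put $\delta_j=2^{-jp/d}$ and $h_j=2^j\delta_j$, so that $h_{j+1}\le h_j/2$. Define
\[
\mathcal E_j=\bigl(\delta_j\{0,\dots,2^j-1\}^p\bigr)\times\{h_j\},\qquad \mathcal E=\bigcup_{j\ge0}\mathcal E_j\subset[0,1]^{p+1}.
\]
List the points of $\mathcal E$ level by level. A point of $\mathcal E_j$ is at distance at least $\delta_j/2$ from every other point, and its index $k$ is at least $2^{(j-1)p}$. The $k$-th point is therefore at distance at least $ck^{-1/d}$ from all the others.

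We next cover $\mathcal E$ at a radius $\theta\le1$. The levels with $\delta_j\ge\theta$ contain at most $2\theta^{-d}$ points. The levels with $h_j\le\theta$ all lie in one cube of side $\theta$. Each remaining level has $\delta_j<\theta$, and it is covered by $C(h_j/\theta)^p=C\delta_j^{p-d}\theta^{-p}$ balls. These numbers sum to at most $C\theta^{-d}$. Since $\mathcal E$ is bounded, its covering number is at most $\max\{1,C\theta^{-d}\}$ for every $\theta>0$.

Embed $\RR^{p+1}$ isometrically in $L^2$ using $p+1$ orthonormal polynomials. Let $\cU_0$ be the image of $\lambda\mathcal E$, where $\lambda$ is a small structural constant. Then the $C^\alpha$ norms are at most $B_{\cU}$. For $\theta\le1$, the covering number is at most $\max\{1,C\lambda^d\theta^{-d}\}\le\theta^{-d}$. So Assumption~\ref{as:in} holds. For $k<l$ and $c_0$ small,
\[
\|G(g_k)-G(g_l)\|_{\rho_y}\le2c_0k^{-\gamma/d}\le L_G\|g_k-g_l\|_{L^2}^\gamma. \qedhere
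\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Put $K_\theta=\lfloor(c_0/\theta)^a\rfloor$ and $q_\theta=\lfloor(c_2/\theta)^{1/\beta}\rfloor$, where $c_2$ is a small structural constant. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^{d_2}$. Let $\varphi_l$, $l\in[q_\theta^{d_2}]$, be its rescalings to the cubes of side $1/q_\theta$. Set $I=K_\theta q_\theta^{d_2}$, and define
\[
G_{\zb}(g_k)=\theta\sum_lz_{kl}\varphi_l\quad(k\le K_\theta),\qquad G_{\zb}(g_k)=0\quad(k>K_\theta).
\]
These functions have $C^\beta$ norm at most $C\theta q_\theta^\beta\le B_{\cV}$, and sup norm at most $c_0k^{-1/a}$. Lemma~\ref{lem:inputs} shows that the operators are admissible. The $\varphi_l$ have disjoint supports and $\|\varphi_l\|_{\rho_y}^2=c_1q_\theta^{-d_2}$, which gives \eqref{eq:cube}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invisible}]
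Divide $\Omega_{\cU}$ into cubes of side $h=1/\lceil(2n_x)^{1/d_1}\rceil$. At least half of them have no grid point in their interior. On each such cube place a rescaled copy of a fixed smooth bump, with height $\lambda h^\alpha$, and let $f$ be the sum. For a small structural constant $\lambda$,
\[
\|f\|_{C^\alpha}\le B_{\cU},\qquad cn_x^{-\alpha/d_1}\le\|f\|_{L^2}\le2^{-1/d_{\cU}}.
\]
The class $\{0,f\}$ needs two balls only at radii $\theta<\|f\|_{L^2}$, and at these radii $2\le\theta^{-d_{\cU}}$. It thus satisfies Assumption~\ref{as:in}. Take $G(0)=0$ and $G(f)\equiv\min\{B_{\cV},L_G\|f\|_{L^2}^\gamma\}$.
\end{proof}

\end{document}
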